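\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{onlinealgorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fR}{\mathfrak R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\sm}{\mathsf m}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\mathrm d}
\newcommand{\ts}{\theta^\star}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

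\title{Beating exact Bayes in online learning with\\ projected Moreau--Yosida posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for approximate Bayesian online learning count the approximation as a cost. We show that a standard approximation of constrained Gibbs posteriors produces a gain. The approximation replaces the constraint by its Moreau--Yosida envelope with parameter $\varsigma_t$ and projects the draw back onto the constraint set. For $\varsigma_t\propto t^{-2}$ we determine its regret relative to exact Gibbs prediction up to a bounded term. The difference is $-\eta^{-1}\sum_{t\le T}\kappa_t/t$, where $\eta$ is the inverse temperature and $\kappa_t\ge0$ is the expected number of dimensions removed by the projection. This holds for every convex body, for smooth losses that need not be convex, and for exchangeable data. For strongly convex losses with $k$ strictly binding constraints in dimension $d$, exact prediction has regret $\frac{d+k}{2\eta}\log T$ to leading order. With $\varsigma_t\propto t^{-\gamma}$ and $3/2<\gamma<2$, the approximation has regret $\frac{d-k}{2\eta}\log T$, as if the binding constraints were known. It therefore adapts to sparsity and low rank while sampling only log-concave laws. The gain disappears for $\gamma>2$, and the regret can be polynomial for $\gamma<3/2$.
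\end{abstract}

\section{Introduction}

A Bayesian online learner predicts each observation by mixing over its current posterior. Its cumulative loss is a negative log marginal likelihood, and in regular models its regret is logarithmic \citep{clarke1990}. When the parameter is confined to a convex body $\Theta$, the posterior is often sampled by the Moreau--Yosida unadjusted Langevin algorithm (MYULA) of \citet{brosse2017}. This method replaces the hard constraint by the penalty $\operatorname{dist}(\theta,\Theta)^2/(2\varsigma)$. A final projection returns the draw to $\Theta$.

\citet{ohn2026} bounds the extra regret of an approximate posterior by a multiple of $\sum_t(\varepsilon_t\alpha_t+\alpha_t^2)$. Here $\varepsilon_t$ is the contraction radius of the exact posterior and $\alpha_t$ is the Wasserstein error of the approximation. He deduces logarithmic regret for projected MYULA when the smoothing and discretization errors are made small enough. His target parameter is an interior stationary point, so the constraint is inactive there. However, an $\ell_1$ ball, a simplex or a set of positive semidefinite matrices is often used because its constraints are expected to bind. The risk then has a nonzero gradient at the target, and the second-order stability condition behind the bound fails.

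This leads to the question of this paper. When the constraint binds, what does Moreau--Yosida smoothing do to predictive regret, and should one try to remove it?

We find that it should be kept, at a specific scale. Let $Q_t$ be the projected smoothed posterior with $\varsigma_t=c/t^2$, and let $\Pi_t$ be the exact Gibbs posterior at inverse temperature $\eta$. For exchangeable data we prove that
\begin{equation}\label{eq:intro}
\text{regret of }(Q_t)\;=\;\text{regret of }(\Pi_t)\;-\;\frac1\eta\sum_{t=1}^T\frac{\kappa_t}{t}\;+\;O(1),
\end{equation}
in expectation and with high probability uniformly in $T$. If $\Theta$ is a polytope, $\kappa_t$ is the expected codimension of the face on which a draw from $Q_t$ lies. In general it is the expected divergence of the projection residual, and it is always nonnegative. Thus the approximation never loses more than a constant. The proof uses neither posterior contraction nor convexity of the loss.

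We then evaluate the gain. For independent data with a unique risk minimizer, it is of order $\log T$ whenever the risk gradient at that minimizer is nonzero. Suppose that the binding constraints define a manifold of codimension $k$. If $c$ grows slowly with $t$, the gain is $(k/\eta+o(1))\log T$. In strongly convex models, exact prediction pays $(2\eta)^{-1}\log T$ for each free direction and twice as much for each blocked direction. The approximation pays nothing, to leading order, for the blocked directions. For an $s$-sparse target on the boundary of the $\ell_1$ ball in $\R^d$, the coefficient of $\eta^{-1}\log T$ falls from $d-(s-1)/2$ to $(s-1)/2$.

Finally, we study the schedules $\varsigma_t\propto t^{-\gamma}$ with $\gamma>1$. For general smooth losses, $\gamma=2$ is the only exponent that is always safe and can gain. For strongly convex losses, including the linear models with predictable design of \citet{ohn2026}, the full gain persists on the interval $3/2<\gamma<2$.

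\subsection{Related work}

\paragraph{Regret of approximate posteriors.}
The closest work is \citet{ohn2026}, from which we take the predictive regret, the comparison with exact Gibbs prediction and the projected MYULA learner. Earlier regret bounds for online variational inference are due to \citet{cherief2019}. A bound by a distance to the exact posterior cannot detect a gain, whereas \eqref{eq:intro} gives the sign and the size of the difference. Combining a distance penalty with a projection is also the basis of the reduction from constrained to unconstrained online learning of \citet{cutkosky2018}.

\paragraph{Relaxed and projected posteriors.}
\citet{brosse2017} and \citet{durmus2018} bound the bias of Moreau--Yosida smoothing for a fixed target. \citet{duan2020} use constraint relaxation as a modeling device, and \citet{rosen2026} discuss penalties proportional to the sample size. Projecting unconstrained posterior draws is studied by \citet{dunson2003} and \citet{lin2014}. To our knowledge, the effect of the smoothing scale on cumulative prediction has not been determined.

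\paragraph{Posteriors at a boundary.}
Contraction at rate $t^{-1}$ in blocked directions is known \citep{bochkina2014}; see \citet{wang2026} for its consequences for sampling. The coefficient $(d+k)/2$ for exact prediction reflects this behavior, and we derive it only as a benchmark. A familiar response to boundary effects is to put extra prior mass near or on the faces \citep{xie2000,xu2023}. A prior that charges the correct face also attains $(d-k)/2$, but mixing over faces gives up log-concavity. Our learner keeps the original prior.

\paragraph{Geometry of projections.}
The divergence of a projection is the usual measure of degrees of freedom in constrained regression \citep{stein1981,meyer2000}. We use the notion of an identifiable manifold from optimization \citep{burke1988,wright1993,drusvyatskiy2014}. \citet{lee2012} and \citet{duchi2021} show that dual averaging identifies active constraints, which is a point-estimation analogue of part of Section~\ref{sec:active}. Our use of exchangeability is a leave-one-out argument, as in \citet{forster2002}.

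\subsection{Contributions and organization}

There are three contributions. First, Section~\ref{sec:main} establishes the regret formula \eqref{eq:intro}. Second, Section~\ref{sec:active} computes the gain under active constraints, with applications to sparse vectors, low-rank matrices and portfolios. Third, Section~\ref{sec:phase} locates the phase transitions in the smoothing exponent and shows that MYULA realizes the gain with polynomially many steps per round. Section~\ref{sec:conclusion} discusses limitations. All proofs are in the appendices.

\subsection{Notation}

We write $\|x\|$ for the Euclidean norm, $x\cdot y$ for the inner product and $W_2$ for the quadratic Wasserstein distance. The projection onto $\Theta$ is $p(\theta)$, and $n(\theta):=\theta-p(\theta)$ is its residual. The normal cone of $\Theta$ at $x$ is $N_\Theta(x)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are deterministic. They may depend on the model constants and the smoothing schedule, but not on $t$ or $T$.

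\section{Main results}\label{sec:main}

\subsection{Statistical setup}

At round $t$ the learner chooses a law on $\Theta$ and then observes a random loss function $\ell_t$, for example $\ell_t(\theta)=\ell(\theta;(X_t,Y_t))$. The prior has density proportional to $\e^{-V_0}$ on $\Theta$. The following assumption is in force throughout.

\begin{assumption}[Smooth losses]\label{ass:smooth}
The set $\Theta\subset\R^d$ is compact and convex with nonempty interior. The functions $V_0,\ell_1,\ell_2,\dots$ are differentiable on $\R^d$. Their gradients are $L$-Lipschitz on $\R^d$ and bounded in norm by $G$ on $\Theta$.
\end{assumption}

Fix $\eta>0$ and put $U_t:=V_0+\eta\sum_{s\le t}\ell_s$. The exact Gibbs posterior and the predictive loss of a law $Q$ are
\[
\Pi_t(\d\theta)\propto \e^{-U_t(\theta)}\mathbf 1_\Theta(\theta)\,\d\theta,
\qquad
\sm_t(Q):=-\frac1\eta\log\int \e^{-\eta\ell_t(\theta)}Q(\d\theta).
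\]
For a target $\ts\in\Theta$, the expected regret of $Q=(Q_t)_{t\ge0}$ is
\[
\fR_T(Q):=\E\sum_{t=1}^T\{\sm_t(Q_{t-1})-\ell_t(\ts)\}.
\]
Our main object is the realized \emph{price of approximation}
\[
\Delta_T:=\sum_{t=1}^T\{\sm_t(Q_{t-1})-\sm_t(\Pi_{t-1})\}.
\]
It involves no target, and $\E\Delta_T=\fR_T(Q)-\fR_T(\Pi)$.

\subsection{Projected Moreau--Yosida posteriors}

A \emph{schedule} is a deterministic nonincreasing sequence $\varsigma_t>0$ with $t\varsigma_t\to0$ and $\varsigma_{t-1}/\varsigma_t=1+O(1/t)$. We write
\[
c_t:=t^2\varsigma_t .
\]
The smoothed posterior on $\R^d$ and its projection are
\begin{equation}\label{eq:Q}
\mu_t(\d\theta)\propto\exp\Big\{-U_t(\theta)-\frac{\|n(\theta)\|^2}{2\varsigma_t}\Big\}\d\theta,
\qquad Q_t:=p_\#\mu_t .
\end{equation}
Let $A:=(1+\eta)\max\{1,L,G\}$. The law $\mu_t$ is well defined when $At\varsigma_t\le1/8$; see \eqref{eq:tail}.

The map $n$ is the gradient of the convex function $\|n\|^2/2$ and is $1$-Lipschitz. Its Jacobian therefore exists almost everywhere and satisfies $0\preceq Dn\preceq I$. Define the \emph{expected codimension}
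\begin{equation}\label{eq:kappa}
\kappa_t:=\int\dv n\;\d\mu_t\in[0,d].
\end{equation}
If $\Theta$ is a polytope, then near almost every $\theta$ the map $p$ is the orthogonal projection onto the affine hull of the smallest face containing $p(\theta)$. In that case $\kappa_t$ is the expected codimension of this face. For $t=0$, and for the finitely many $t$ with $At\varsigma_t>1/8$, we set $Q_t:=\Pi_0$ and $\kappa_t:=0$.

\subsection{Main theorem}

\begin{theorem}[Price of Moreau--Yosida smoothing]\label{thm:main}
Suppose that $c_t$ is nondecreasing and $\sum_t(c_t/t)^2<\infty$. There is a constant $C$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\ell_1,\ell_2,\dots$ are exchangeable, then for every $x>0$, with probability at least $1-2\e^{-x^2}$,
\begin{equation}\label{eq:main}
\Big|\Delta_T+\frac1\eta\sum_{t=1}^T\frac{\kappa_t}t\Big|\le C(c_T+x)
\qquad\text{for all }T\ge1 .
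\end{equation}
In particular, for $\varsigma_t=c/t^2$ with any fixed $c>0$,
\[
\fR_T(Q)=\fR_T(\Pi)-\frac1\eta\sum_{t=1}^T\frac{\E\kappa_t}{t}+O(1).
\]
\item For every sequence of losses, $|\Delta_T|\le Cc_T\log(\e T)$.
\end{enumerate}
\end{theorem}

The exponent $2$ has a short explanation. From round $t-1$ to round $t$, the smoothed potential increases by the loss $\eta\ell_t(p(\theta))$ used in prediction, plus a remainder close to
\[
\eta\nabla\ell_t\cdot n+\tfrac12(\varsigma_t^{-1}-\varsigma_{t-1}^{-1})\|n\|^2 .
\]
Exchangeability lets us replace $\eta\nabla\ell_t$ by $\nabla U_t/t$ on average. When $\varsigma_t\propto t^{-2}$, the remainder then becomes $t^{-1}n\cdot(\nabla U_t+n/\varsigma_t)$ to leading order. The vector in parentheses is the gradient of the smoothed potential, so integration by parts gives $\kappa_t/t$.

\begin{example}[One constraint]
Let $\Theta=[0,1]$, $V_0=0$, $\eta=1$, $\ell_t(\theta)=\theta$ and $\varsigma_t=a^2/t^2$. The mean of $\Pi_t$ is asymptotic to $1/t$, so its regret against $\ts=0$ is asymptotic to $\log T$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Direct integration shows that $Q_t$ has an atom at $0$ of mass
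\[
\kappa_t\longrightarrow\kappa:=\frac{a\Phi(a)}{\varphi(a)+a\Phi(a)} .
\]
The regret of $Q$ is asymptotic to $(1-\kappa)\log T$, in agreement with \eqref{eq:main}.
\end{example}

\section{Regret gains under active constraints}\label{sec:active}

Theorem~\ref{thm:main} reduces the comparison with exact prediction to the behavior of $\kappa_t$. We now find its limit for independent data.

\subsection{Identifiable manifolds}

\begin{assumption}[Independent losses]\label{ass:iid}
The losses are i.i.d.\ and integrable, and $R(\theta):=\E\ell_1(\theta)$ has a unique minimizer $\ts$ on $\Theta$. We put $g:=\nabla R(\ts)$.
\end{assumption}

First-order optimality gives $-g\in N_\Theta(\ts)$. If $g\ne0$, then $R(\theta)-R(\ts)$ grows linearly along a segment from $\ts$ into the interior of $\Theta$. The stability condition of \citet{ohn2026}, applied to point masses, would require at most quadratic growth.

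The next assumption says that the binding constraints are stable under small perturbations of the gradient.

\begin{assumption}[Identifiable manifold]\label{ass:manifold}
There are an embedded $C^2$ manifold $M\subseteq\Theta$ without boundary, of codimension $k$ and containing $\ts$, and a number $r_0>0$ such that
\[
x\in\Theta,\quad v\in N_\Theta(x),\quad\|x-\ts\|<r_0,\quad\|v+g\|<r_0
\qquad\Longrightarrow\qquad x\in M .
\]
\end{assumption}

\begin{example}\label{ex:manifolds}
The assumption holds in the following standard cases.
\begin{enumerate}[label=(\roman*)]
\item \emph{Smooth bodies.} If $\partial\Theta$ is $C^2$ and $g\ne0$, take $M=\partial\Theta$. Then $k=1$.
\item \emph{Polytopes.} Suppose that $-g$ lies in the relative interior of $N_\Theta(\ts)$. Take $M$ to be the relatively open face containing $\ts$. At nearby points outside $M$, the normal cone is a proper face of $N_\Theta(\ts)$ and so stays away from $-g$. For the $\ell_1$ ball, this applies when $g\ne0$ and $|g_j|<\|g\|_\infty$ off the support of $\ts$. If that support has size $s$, then $d-k=s-1$.
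\item \emph{Low-rank matrices.} Let $\Theta$ be the set of positive semidefinite $q\times q$ matrices of trace one, viewed in its affine hull. Then $d=q(q+1)/2-1$. Modulo the identity, normal vectors at $X$ are the matrices $-S$ with $S\succeq0$ and $SX=0$. Suppose that $\ts$ has rank $r$ and the matrix $S$ representing $-g$ has rank $q-r$. Neither rank can drop under small perturbations, and their sum cannot exceed $q$. So we may take $M$ to be the rank-$r$ matrices in $\Theta$, with $d-k=qr-r(r-1)/2-1$.
\end{enumerate}
\end{example}

\subsection{Size of the gain}

\begin{theorem}[Gain over exact Gibbs prediction]\label{thm:gain}
Suppose that Assumption~\ref{ass:iid} holds.
\begin{enumerate}[label=(\roman*)]
\item Let $\varsigma_t=c/t^2$ and $a^2:=c\eta^2\|g\|^2$. For every convex body $\Theta$, almost surely,
\[
\limsup_{T\to\infty}\frac{\Delta_T}{\log T}\le-\frac1\eta\cdot\frac{a^2}{a^2+d}.
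\]
\item Suppose also that Assumption~\ref{ass:manifold} holds, that $c_t\uparrow\infty$, and that $c_t=o(\log t)$. Then, almost surely and in $L^1$,
\[
\frac{\Delta_T}{\log T}\longrightarrow-\frac k\eta .
\]
Moreover, $\fR_T(Q)\le\big(\frac{d-k}{2\eta}+o(1)\big)\log T$.
\end{enumerate}
\end{theorem}

One schedule covered by part (ii) is $\varsigma_t=t^{-2}\log\log(t+15)$. It requires no knowledge of $g$, $k$ or $M$. By Theorem~\ref{thm:main}, its expected price is at most $O(\log\log T)$ on every exchangeable source.

\begin{example}[Portfolio selection]\label{ex:portfolio}
Let $\Theta$ be the simplex of portfolios on $d+1$ assets. The price relatives $X_t$ are i.i.d.\ in a compact subset of $(0,\infty)^{d+1}$. Take $\eta=1$, $V_0=0$ and $\ell_t(\theta)=-\log(\theta\cdot X_t)$, extending $-\log$ affinely below the smallest possible return. Then $\e^{-\sm_t(Q)}$ is the return of the portfolio $\int\theta\,Q(\d\theta)$, and exact prediction is the universal portfolio of \citet{cover1991}.

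Suppose that the log-optimal portfolio $\ts$ is unique and omits $k$ assets, each satisfying $\E[X_{1,i}/(\ts\cdot X_1)]<1$. With a schedule as in part (ii), the wealth of the projected Moreau--Yosida portfolio is almost surely $T^{k+o(1)}$ times that of the universal portfolio it approximates.
\end{example}

\begin{remark}[Optimality]
No choice of mixing laws can improve the coefficient $(d-k)/2$ in general. In Example~\ref{ex:portfolio}, put $m=d-k$. Let asset $i\in\{0,\dots,m\}$ pay $1+\mathbf 1\{Y_t=i\}$, and let the other assets pay $1$. Take $\Pr(Y_t=i)=(1+\ts_i)/(m+2)$, with $\ts$ in the open face spanned by the first $m+1$ assets. The conditions of that example hold. A portfolio $\theta$ defines the subprobability forecast $(1+\theta_i)/(m+2)$ for $Y_t$, and regret equals redundancy in an $m$-parameter multinomial family. By the lower bound of \citet{rissanen1986}, every forecaster has $\limsup_T\fR_T/\log T\ge m/2$ for Lebesgue-almost every such $\ts$.
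\end{remark}

\section{Phase transitions in the smoothing exponent}\label{sec:phase}

We now ask how much freedom there is in the schedule. Too little smoothing reproduces exact prediction. Too much smoothing moves the posterior along the boundary, and projection does not undo that displacement.

\subsection{Smooth losses}

\begin{theorem}[The exponent $2$ is critical]\label{thm:critical}
Let $\varsigma_t=ct^{-\gamma}$ with $c>0$, and let the losses be exchangeable.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma>2$, then $\E\Delta_T=O(1)$.
\item If $1<\gamma<2$, then $|\E\Delta_T|\lesssim T^{2-\gamma}$. For every $\epsilon>0$ there is a model with $d=2$, satisfying Assumptions~\ref{ass:iid} and~\ref{ass:manifold}, in which $\E\Delta_T\gtrsim T^{2-\gamma-\epsilon}$ for all large $T$.
\end{enumerate}
\end{theorem}

\subsection{Strongly convex Gibbs models}

Strong convexity widens the useful range of exponents. It also allows us to drop exchangeability. Let $(\cG_t)$ be a filtration to which the losses are adapted.

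\begin{assumption}[Conditional constrained optimum]\label{ass:strong}
Each $\ell_t$ is $\lambda$-strongly convex on $\R^d$ for a fixed $\lambda>0$, and $V_0$ is convex. There are fixed $\ts\in\Theta$ and $g\in-N_\Theta(\ts)$ such that $\E[\nabla\ell_t(\ts)\mid\cG_{t-1}]=g$ almost surely for all $t$.
\end{assumption}

The ridge-regularized linear models of \citet[Section~3]{ohn2026} satisfy this assumption with $g=0$. We first record the benchmark.

\begin{proposition}[Regret of the exact Gibbs posterior]\label{prop:exact}
Under Assumptions~\ref{ass:manifold} and~\ref{ass:strong},
\[
\fR_T(\Pi)=\frac{d+k}{2\eta}\log T+O(1).
\]
The lower bound holds for every prior with a bounded Lebesgue density on $\Theta$, and hence for every log-concave prior density.
\end{proposition}

\begin{theorem}[Phase diagram]\label{thm:phase}
Under Assumptions~\ref{ass:manifold} and~\ref{ass:strong}, let $\varsigma_t=ct^{-\gamma}$ with $c>0$. Then
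\[
\fR_T(Q)=
\begin{cases}
\dfrac{d+k}{2\eta}\log T+O(1),&\gamma>2,\\[2ex]
\dfrac{d+k}{2\eta}\log T-\dfrac1\eta\displaystyle\sum_{t\le T}\frac{\E\kappa_t}t+O(1),&\gamma=2,\\[3ex]
\dfrac{d-k}{2\eta}\log T+o(\log T),&3/2<\gamma<2,\\[2ex]
O(\log T),&\gamma=3/2,\\[1ex]
O(T^{3-2\gamma}),&1<\gamma<3/2 .
\end{cases}
\]
The order $T^{3-2\gamma}$ is attained by a quadratic loss on a rectangle.
\end{theorem}

For $3/2<\gamma<2$ and $k\ge1$, the projected posterior thus eventually beats every exact Gibbs posterior with the same $\eta$ and a log-concave prior density. If $\ts$ is a vertex and $k=d$, its regret is $o(\log T)$, while that of exact prediction is asymptotic to $(d/\eta)\log T$.

\subsection{Moreau--Yosida Langevin sampling}

To realize the gain, we run the learner of \citet{ohn2026} with $\mu_t$ as its target in place of $\Pi_t$.

\begin{onlinealgorithm}[Online MYULA with retained smoothing]\label{alg:myula}
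Fix $\theta_0\in\Theta$. After round $t$, start at $\theta_0$ and perform $N_t$ steps
\[
\theta\leftarrow\theta-\tau_t\{\nabla U_t(\theta)+\varsigma_t^{-1}n(\theta)\}+\sqrt{2\tau_t}\,\xi
\]
with independent standard Gaussian vectors $\xi$. Let $\widehat Q_t$ be the law of the projection of the last iterate. In the initial rounds where $Q_t$ was set to $\Pi_0$, take $\widehat Q_t=\Pi_0$.
\end{onlinealgorithm}

\begin{theorem}[Regret of online MYULA]\label{thm:myula}
Suppose that Assumption~\ref{ass:strong} holds and $c_t$ is nondecreasing. There are deterministic $\tau_t\asymp t^{-6}$ and $N_t\asymp t^5\log(\e t)$ such that
\[
\sum_{t\ge1}|\sm_t(\widehat Q_{t-1})-\sm_t(Q_{t-1})|\lesssim1 .
\]
For these models and schedules, the preceding regret statements therefore hold for Algorithm~\ref{alg:myula}.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

At the scale $\varsigma_t\propto t^{-2}$, the price of Moreau--Yosida smoothing followed by projection is a bounded term minus a harmonic sum of expected codimensions. The smoothing bias places mass on the active constraints, and this mass removes part of the regret that exact prediction pays in blocked directions. Slightly more smoothing removes all of it to leading order. A learner that matches the exact posterior more closely can therefore predict worse.

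Several limitations remain. The dimension is fixed, and we have not studied how soon the gain appears when $d$ is large. On individual sequences we bound the price but do not claim a gain. The exact coefficient $k$ requires an identifiable manifold, although \eqref{eq:main} does not. The Langevin schedule is conservative, and prediction uses the law of the projected draw, so the cost of evaluating that mixture is not counted.

\appendix

\section{Proofs for Section~\ref{sec:main}}

It is useful to vary the smoothing at a fixed time. Call $(t,c)$ \emph{admissible} if $0<c\le t/(8A)$. For such a pair, put $\varsigma=c/t^2$ and
\[
W:=U_t+\frac{\|n\|^2}{2\varsigma},\qquad
Z_t(c):=\int_{\R^d}\e^{-W},\qquad Z_t(0):=\int_\Theta\e^{-U_t}.
\]
Let $\av{\cdot}$ denote expectation under $\mu_{t,c}\propto\e^{-W}$. Define
\[
\kappa_t(c):=\av{\dv n},\qquad \cE_t(c):=\av{\|n\|^2}/\varsigma .
\]
When $c=c_t$, we write $\av{\cdot}_t$, $\kappa_t$ and $\cE_t$.

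The gradient $\nabla U_t$ is $At$-Lipschitz and satisfies $\|\nabla U_t\|\le At(1+\|n\|)$. Since $At\|n\|\le A^2c+\|n\|^2/(4\varsigma)$ and $At\varsigma\le1/8$,
\begin{equation}\label{eq:tail}
W\ge U_t\circ p-At\|n\|-\frac{At}2\|n\|^2+\frac{\|n\|^2}{2\varsigma}
\ge U_t\circ p-A^2c+\|n\|^2 .
\end{equation}
Thus $\mu_{t,c}$ has Gaussian tails. For a locally Lipschitz vector field $F$ such that $F$ and $DF$ grow polynomially, integration by parts gives
\begin{equation}\label{eq:ibp}
\av{\dv F}=\av{F\cdot(\nabla U_t+n/\varsigma)} .
\end{equation}
Taking $F$ constant and then $F=n$ yields
\begin{equation}\label{eq:identities}
\av{n}=-\varsigma\av{\nabla U_t},\qquad
\kappa_t(c)=\av{n\cdot\nabla U_t}+\cE_t(c).
\end{equation}

\subsection{Supporting results}

\begin{lemma}[Size of the residual]\label{lem:moments}
Uniformly over admissible pairs and loss sequences,
\[
\av{\|n\|^4}^{1/4}\lesssim\frac{c+\sqrt c}{t},\qquad
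\cE_t(c)+\kappa_t(c)\lesssim c+c^{1/3}.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:ibp} to $F=\|n\|^2n$, whose divergence is at most $(d+2)\|n\|^2$. With $x:=\av{\|n\|^4}^{1/4}$, H\"older's inequality gives
\[
x^4\le\varsigma(d+2)x^2+At\varsigma(x^3+x^4).
\]
Since $At\varsigma\le1/8$, we obtain $x\lesssim t\varsigma+\sqrt\varsigma$. This is the first bound, and it implies $x\lesssim1$.

Next fix a closed ball $B(z,r)\subseteq\Theta$. For $n\ne0$, the point $z+rn/\|n\|$ lies in $\Theta$. The projection inequality then gives $n\cdot(\theta-z)\ge r\|n\|$. Apply \eqref{eq:ibp} to $F=\theta-z$:
\[
r\av{\|n\|}/\varsigma\le d+\av{\|\theta-z\|\,\|\nabla U_t\|}\lesssim t .
\]
Hence $\av{\|n\|}\lesssim c/t$. The inequality $\av{\|n\|^2}\le\av{\|n\|}^{2/3}\av{\|n\|^4}^{1/3}$ now gives $\cE_t(c)\lesssim c+c^{1/3}$. Finally, \eqref{eq:identities} gives $\kappa_t(c)\le At\av{\|n\|+\|n\|^2}+\cE_t(c)\lesssim c+c^{1/3}$.
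\end{proof}

Put $\bar\ell_t:=t^{-1}\sum_{s\le t}\ell_s$ and
\[
\rho_t:=\frac{1+c_t}t,\qquad
D_t:=\eta\av{(\nabla\ell_t-\nabla\bar\ell_t)\cdot n}_t .
\]
For every schedule $\rho_t\to0$, and Lemma~\ref{lem:moments} gives $|D_t|\lesssim\rho_t$. We fix a sufficiently large constant $t_0$ such that $(t,c_t)$ is admissible for $t\ge t_0$. Unmarked sums below run over $t_0<t\le T$. Each earlier round contributes at most $G\diam(\Theta)$ to $|\Delta_T|$, so we may assume $T>t_0$.

\begin{proposition}[Pathwise regret formula]\label{prop:master}
For every schedule and every loss sequence,
\begin{equation}\label{eq:master}
\eta\Delta_T=-\sum\frac{\kappa_t}t-\sum D_t+\frac12B_T+O\Big(1+\sum\rho_t^2\Big),
\end{equation}
where
\[
B_T:=\sum\cE_t\log\frac{c_t}{c_{t-1}}-\int_0^{c_T}\cE_T(c)\frac{\d c}{c}.
\]
If $c_t$ is nondecreasing, then $|B_T|\lesssim c_T$.
\end{proposition}

\begin{proof}
\emph{Step 1: a one-round identity.} Let $\delta_t:=\varsigma_t^{-1}-\varsigma_{t-1}^{-1}$, so that $0\le\delta_t\lesssim t/c_t$. Define
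\[
H:=\eta(\ell_t-\ell_t\circ p)+\frac{\delta_t}2\|n\|^2 .
\]
The smoothed potentials at times $t$ and $t-1$ differ by $\eta\ell_t\circ p+H$. Therefore
\[
\av{\e^H}_t=\frac{Z_{t-1}(c_{t-1})}{Z_t(c_t)}\av{\e^{-\eta\ell_t\circ p}}_{t-1},
\]
which we write as
\begin{equation}\label{eq:one-round}
\eta\sm_t(Q_{t-1})=-\log\frac{Z_t(c_t)}{Z_{t-1}(c_{t-1})}-\log\av{\e^H}_t .
\end{equation}

\emph{Step 2: linearization.} We have $|H|\lesssim\|n\|+(1+\delta_t)\|n\|^2$ and $c_{t-1}\asymp c_t$. Lemma~\ref{lem:moments} gives
\[
\av{H^2}_t+\av{H^2}_{t-1}\lesssim\rho_t^2 .
\]
The probability measure proportional to $\e^H\mu_t$ is also proportional to $\e^{-\eta\ell_t\circ p}\mu_{t-1}$. Its density with respect to $\mu_{t-1}$ is at most $\e^{\eta G\diam(\Theta)}$. Hence $\av{H^2\e^H}_t\lesssim\rho_t^2\av{\e^H}_t$. From $\e^y\le1+y+y^2(1+\e^y)/2$ we get
\[
(1-C\rho_t^2)\av{\e^H}_t\le1+\av H_t+C\rho_t^2 .
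\]
Take $t_0$ so large that $C\rho_t^2\le1/2$ for $t>t_0$. Together with Jensen's inequality, this proves
\begin{equation}\label{eq:linear}
\log\av{\e^H}_t=\av H_t+O(\rho_t^2).
\end{equation}

\emph{Step 3: the mean of $H$.} Smoothness gives $\ell_t-\ell_t\circ p=\nabla\ell_t\cdot n+O(\|n\|^2)$. Also,
\[
\eta\nabla\ell_t=\eta(\nabla\ell_t-\nabla\bar\ell_t)+t^{-1}(\nabla U_t-\nabla V_0).
\]
The term involving $V_0$ contributes $O(\rho_t/t)=O(\rho_t^2)$. By \eqref{eq:identities},
\[
\av H_t=D_t+\frac{\kappa_t-\cE_t}t+\frac{\delta_t\varsigma_t}2\cE_t+O(\rho_t^2).
\]
The definition of a schedule gives
\[
\delta_t\varsigma_t=1-\frac{\varsigma_t}{\varsigma_{t-1}}
=\frac2t-\log\frac{c_t}{c_{t-1}}+O(t^{-2}).
\]
Since $\cE_t/t^2\lesssim\rho_t^2$, we conclude that
\begin{equation}\label{eq:meanH}
\av H_t=D_t+\frac{\kappa_t}t-\frac{\cE_t}2\log\frac{c_t}{c_{t-1}}+O(\rho_t^2).
\end{equation}

\emph{Step 4: summation.} For the exact posterior, $\eta\sm_t(\Pi_{t-1})=-\log\{Z_t(0)/Z_{t-1}(0)\}$. Moreover, $\partial_c\log Z_t(c)=\cE_t(c)/(2c)$ and $Z_t(c)\to Z_t(0)$ as $c\downarrow0$. Thus
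\[
\log\frac{Z_t(c_t)}{Z_t(0)}=\frac12\int_0^{c_t}\cE_t(c)\frac{\d c}c .
\]
By Lemma~\ref{lem:moments}, this is $O(1)$ at $t=t_0$. Summing \eqref{eq:one-round} and using \eqref{eq:linear} and \eqref{eq:meanH} proves \eqref{eq:master}.

If $c_t$ is nondecreasing, then $c_1\le c_{t-1}\le c_t\le4c_{t-1}$ and $\cE_t\lesssim c_t$. Hence
\[
0\le\cE_t\log(c_t/c_{t-1})\lesssim c_t-c_{t-1}.
\]
The sum in $B_T$ is therefore $O(c_T)$. So is the integral, by Lemma~\ref{lem:moments}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Here $\sum_t\rho_t^2<\infty$, so Proposition~\ref{prop:master} gives
\begin{equation}\label{eq:reduced}
\Big|\eta\Delta_T+\sum_{t=1}^T\frac{\kappa_t}t\Big|\lesssim c_T+\Big|\sum D_t\Big| .
\end{equation}
Part (ii) follows from $\kappa_t\le d$ and $|D_t|\lesssim c_T/t$.

For part (i), fix $N$. Let $\mathcal F_t$ consist of the events determined by $(\ell_1,\dots,\ell_N)$ that are invariant under permutations of the first $t$ losses. These sigma-fields decrease in $t$. The law $\mu_t$ is a symmetric function of $\ell_1,\dots,\ell_t$. Hence $D_t$ is $\mathcal F_{t-1}$-measurable, and exchangeability gives
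\[
\E[D_t\mid\mathcal F_t]=\frac\eta t\sum_{s=1}^t\av{(\nabla\ell_s-\nabla\bar\ell_t)\cdot n}_t=0 .
\]
Thus $D_N,D_{N-1},\dots,D_{t_0+1}$ are martingale differences. They are bounded by constant multiples of the square-summable numbers $\rho_t$. The maximal Azuma--Hoeffding inequality gives a constant $C$, independent of $N$, such that
\[
\Pr\Big(\max_{t_0\le T<N}\Big|\sum_{t=T+1}^ND_t\Big|>Cx\Big)\le2\e^{-x^2}.
\]
Each sum over $t_0<t\le T$ is a difference of two tail sums. Letting $N\to\infty$ shows that $\sup_T|\sum D_t|\le2Cx$ with probability at least $1-2\e^{-x^2}$. Now \eqref{eq:reduced} gives \eqref{eq:main}. Integrating the tail bound gives the statement in expectation.
\end{proof}

\section{Proofs for Section~\ref{sec:active}}

\subsection{Supporting lemmas}

Fix $\ts\in\Theta$ and $g\in-N_\Theta(\ts)$. For an admissible pair, define
\[
u:=\frac{\nabla U_t}{\eta t},\qquad v:=\frac{n}{\eta t\varsigma},\qquad
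\sigma^2=\sigma_t(c)^2:=\|u(\ts)-g\|^2+\av{\|\theta-\ts\|^2}.
\]
The vector $v(\theta)$ belongs to $N_\Theta(p(\theta))$. The next lemma is deterministic. It shows that $v$ is close to $-g$ when $\sigma$ is small and $c$ is large.

\begin{lemma}[Residuals recover the multiplier]\label{lem:multiplier}
For every admissible pair,
\begin{gather}
\|\av v+g\|\lesssim\sigma,\qquad \av{\|v+g\|^2}\lesssim\sigma^2+c^{-1},\label{eq:v}\\
\big|\cE_t(c)-\eta^2\|g\|^2c-\kappa_t(c)\big|\lesssim(c+\sqrt c)\sigma+c\sigma^2 .\label{eq:energy}
\end{gather}
Under Assumption~\ref{ass:manifold}, for every $\epsilon>0$ there is a constant $C_\epsilon$ such that
\begin{equation}\label{eq:identify}
|\kappa_t(c)-k|\le\epsilon+C_\epsilon(\sigma^2+c^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
The map $u$ is $(A/\eta)$-Lipschitz, so $\av{\|u-g\|^2}\lesssim\sigma^2$. The identities \eqref{eq:identities} read
\[
\av{v+u}=0,\qquad\av{v\cdot(v+u)}=\frac{\kappa_t(c)}{\eta^2c}.
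\]
The first gives $\|\av v+g\|\lesssim\sigma$. It also allows us to replace the first factor $v$ in the second identity by $v+g$. Therefore
\begin{equation}\label{eq:centered}
\av{\|v+g\|^2}=\frac{\kappa_t(c)}{\eta^2c}-\av{(v+g)\cdot(u-g)} .
\end{equation}
Cauchy--Schwarz and $\kappa_t(c)\le d$ complete the proof of \eqref{eq:v}. Next, $\cE_t(c)=\eta^2c\av{\|v\|^2}$. Expanding $v=(v+g)-g$ and using \eqref{eq:centered} gives
\[
\cE_t(c)=\eta^2\|g\|^2c+\kappa_t(c)+\eta^2c\big\{2g\cdot\av{u-g}-\av{(v+g)\cdot(u-g)}\big\}.
\]
This and \eqref{eq:v} imply \eqref{eq:energy}.

For \eqref{eq:identify}, we use a standard fact about $C^2$ manifolds \citep[see, e.g.,][]{lewis2008}. The nearest-point map $p_M$ onto $M$ is single-valued and $C^1$ near $\ts$, and $Dp_M(\ts)$ is the orthogonal projection onto the tangent space. Choose $r\le r_0$ so that $p_M$ is $C^1$ on $B(\ts,r)$ and $|d-\tr Dp_M-k|\le\epsilon$ there. Let
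\[
E:=\{\theta:\|\theta-\ts\|<r,\ \|v(\theta)+g\|<r\}.
\]
For $\theta\in E$ we have $\|p(\theta)-\ts\|<r$, so Assumption~\ref{ass:manifold} gives $p(\theta)\in M$. Since $M\subseteq\Theta$, it follows that $p=p_M$ on the open set $E$. Hence $|\dv n-k|\le\epsilon$ on $E$. By \eqref{eq:v} and Markov's inequality, $\mu_{t,c}(E^c)\lesssim(\sigma^2+c^{-1})/r^2$. Since $0\le\dv n\le d$, the claim follows.
\end{proof}

\begin{lemma}[Concentration]\label{lem:concentration}
Suppose that Assumption~\ref{ass:iid} holds. For every schedule, almost surely, $\sigma_t(c_t)\to0$ and $\mu_t(\|p(\theta)-\ts\|\ge\epsilon)$ decays exponentially in $t$ for each $\epsilon>0$.
\end{lemma}

\begin{proof}
By the strong law and equicontinuity, $\{U_t-U_t(\ts)\}/(\eta t)$ converges almost surely to $R-R(\ts)$, uniformly on $\Theta$. Uniqueness of $\ts$ gives $b=b(\epsilon)>0$ such that, for large $t$, $U_t-U_t(\ts)\ge bt$ at all points of $\Theta$ at distance at least $\epsilon$ from $\ts$.

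A ball of radius $1/t$ centered in $\Theta$ meets $\Theta$ in volume $\gtrsim t^{-d}$. Since $U_t$ is $At$-Lipschitz on $\Theta$,
\begin{equation}\label{eq:Zlower}
Z_t(c_t)\ge Z_t(0)\gtrsim t^{-d}\e^{-U_t(\ts)} .
\end{equation}
By \eqref{eq:tail}, $\mu_t(\|p(\theta)-\ts\|\ge\epsilon)\lesssim t^d\e^{A^2c_t-bt}$ for large $t$. This decays exponentially because $c_t=o(t)$. Finally, $\av{\|n\|^2}_t\to0$ by Lemma~\ref{lem:moments}, and $u(\ts)\to g$ by the strong law. Hence $\sigma_t(c_t)\to0$.
\end{proof}

\begin{lemma}[Upper bound for exact prediction]\label{lem:upper}
Suppose that Assumption~\ref{ass:manifold} holds and $\E\nabla\ell_t(\ts)=g$ for all $t$. Then $\fR_T(\Pi)\le\frac{d+k}{2\eta}\log T+O(1)$.
\end{lemma}

\begin{proof}
Telescoping gives
\begin{equation}\label{eq:telescope}
\fR_T(\Pi)=-\frac1\eta\E\log\int\exp\Big\{-\eta\sum_{t=1}^T(\ell_t(\theta)-\ell_t(\ts))\Big\}\Pi_0(\d\theta).
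\end{equation}
The point $\ts$ minimizes $x\mapsto g\cdot x$ on $M$, so $g$ is normal to $M$ at $\ts$. Thus $g\cdot(x-\ts)\lesssim\|x-\ts\|^2$ for $x\in M$ near $\ts$.

For large $T$, choose $\gtrsim T^{(d-k)/2}$ points of $M\cap B(\ts,T^{-1/2})$ at mutual distances greater than $2/T$. Let $S$ be the set of points of $\Theta$ within $1/T$ of a chosen point. Then
\[
\Pi_0(S)\gtrsim T^{(d-k)/2-d}=T^{-(d+k)/2}.
\]
For $\theta\in S$,
\[
\E[\ell_t(\theta)-\ell_t(\ts)]\le g\cdot(\theta-\ts)+\tfrac L2\|\theta-\ts\|^2\lesssim1/T .
\]
Restrict the integral in \eqref{eq:telescope} to $S$ and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}

\begin{proof}
Both parts satisfy the conditions of Theorem~\ref{thm:main}, with $c_T=o(\log T)$. Hence
\[
\frac1{\log T}\Big(\Delta_T+\frac1\eta\sum_{t=1}^T\frac{\kappa_t}t\Big)\longrightarrow0
\]
almost surely and in $L^1$. It remains to study $\kappa_t$.

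(i) We may assume $g\ne0$. For $s\ge0$ we have $n(\theta+sn(\theta))=(1+s)n(\theta)$. So $Dn$ has an eigenvalue $1$ almost everywhere outside $\Theta$, and $\kappa_t\ge\mu_t(\Theta^c)$. Since $v$ vanishes on $\Theta$, Cauchy--Schwarz gives
\[
\kappa_t\ge\mu_t(\Theta^c)\ge\frac{\|\av v_t\|^2}{\av{\|v\|^2}_t}=\frac{\eta^2c\|\av v_t\|^2}{\cE_t}.
\]
By Lemmas~\ref{lem:multiplier} and~\ref{lem:concentration}, the numerator tends to $a^2$ and $\limsup_t\cE_t\le a^2+d$, almost surely.

(ii) Lemma~\ref{lem:concentration} and \eqref{eq:identify} give $\kappa_t\to k$ almost surely. The convergence also holds in $L^1$ because $\kappa_t$ is bounded. This proves the limit of $\Delta_T/\log T$. Adding the bound of Lemma~\ref{lem:upper} proves the bound on $\fR_T(Q)$.
\end{proof}

\section{Proofs for Section~\ref{sec:phase}}

\subsection{A family of examples}

\begin{lemma}[Displacement along the boundary]\label{lem:example}
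Let $j\ge2$ be even. Let $f$ be the $C^2$ function with $f(x)=x^j$ on $[-1,1]$ and $f''=j(j-1)$ elsewhere. Take $\Theta=[-1,1]\times[0,1]$, $V_0=0$, $\eta=1$ and
\[
\ell_t(x,y)=\ell(x,y):=f(x)+y(2+x)+y^2 .
\]
Let $\varsigma_t=ct^{-\gamma}$ with $\gamma>1$, and suppose that $\nu:=1-(\gamma-1)j/(j-1)>0$. Then $\fR_T(Q)\gtrsim T^\nu$ and $\Delta_T\gtrsim T^\nu$ for all large $T$.
\end{lemma}

\begin{proof}
On $\Theta$ we have $x^j+y\le\ell\le5$. Thus $\ts=(0,0)$, $\ell(\ts)=0$ and $g=(0,2)$. Assumptions~\ref{ass:smooth}, \ref{ass:iid} and~\ref{ass:manifold} hold, with $M$ the open bottom edge. Write $p=(p_1,p_2)$ and $s_t:=t\varsigma_t$. Then
\begin{equation}\label{eq:example-loss}
\sm_{t+1}(Q_t)\ge\int(1-\e^{-\ell})\,\d Q_t\gtrsim\av{p_1^j+p_2}_t .
\end{equation}
We claim that the right-hand side is $\gtrsim s_t^{j/(j-1)}$ for large $t$. This is clear if $\av{p_2}_t\ge s_t/2$.

Suppose instead that $\av{p_2}_t<s_t/2$. We have $y=p_2+s_tv_2$, and $\av{v_2}_t\to-2$ by \eqref{eq:v} and Lemma~\ref{lem:concentration}. Hence $\av y_t\le-s_t$ for large $t$. The first coordinate of $\av{u+v}_t=0$ gives
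\[
\av{f'(x)+v_1}_t=-\av y_t\ge s_t .
\]
By Lemma~\ref{lem:concentration}, the event $|x|>1$ has exponentially small probability. By Lemma~\ref{lem:moments}, $f'(x)$ and $v_1$ have bounded second moments. This event therefore contributes $o(s_t)$. On its complement, $v_1=0$ and $f'(x)=jp_1^{j-1}$. Thus $\av{|p_1|^{j-1}}_t\gtrsim s_t$, and Jensen's inequality proves the claim.

Summing \eqref{eq:example-loss} gives $\fR_T(Q)\gtrsim T^\nu$. By \eqref{eq:Zlower} and \eqref{eq:telescope}, $\fR_T(\Pi)\lesssim\log T$. The losses are deterministic, so the bound on $\Delta_T$ follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:critical}}

\begin{proof}
As shown in the proof of Theorem~\ref{thm:main}, exchangeability gives $\E D_t=0$. We bound the other terms in \eqref{eq:master}.

If $\gamma>2$, then $c_t$ tends to zero polynomially. Lemma~\ref{lem:moments} gives $\kappa_t+\cE_t\lesssim c_t^{1/3}$, and $|\log(c_t/c_{t-1})|\lesssim1/t$. Therefore
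\begin{equation}\label{eq:small}
\sum\frac{\kappa_t}t+|B_T|+\sum\rho_t^2\lesssim1 ,
\end{equation}
which proves (i).

If $1<\gamma<2$, then $|B_T|\lesssim c_T$, $\sum\rho_t^2\lesssim c_T\sum t^{-\gamma}\lesssim c_T$ and $\sum\kappa_t/t\lesssim\log T$. This proves the upper bound in (ii). For the lower bound, apply Lemma~\ref{lem:example} with $j$ large, noting that $\nu\to2-\gamma$ as $j\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, let $h^\perp$ denote the component of a vector $h$ normal to $M$ at $\ts$. We first show that, for some $b>0$,
\begin{equation}\label{eq:sharp}
g\cdot h\ge b\|h^\perp\|\qquad\text{whenever }\ts+h\in\Theta .
\end{equation}
This is immediate if $k=0$. Otherwise, let $w$ be a unit normal to $M$ at $\ts$, and put
\[
x:=p(\ts-g+bw),\qquad z:=\ts-g+bw-x\in N_\Theta(x).
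\]
Since $p(\ts-g)=\ts$, we have $\|x-\ts\|\le b$ and $\|z+g\|\le2b$. For $2b<r_0$, Assumption~\ref{ass:manifold} gives $x\in M$. Now use $z\cdot(\ts-x)\le0$ and $g\cdot(x-\ts)\ge0$. Since $M$ is $C^2$, for small $b$ we obtain
\[
\|x-\ts\|^2\le b\,w\cdot(x-\ts)\le Cb\|x-\ts\|^2 ,
\]
with $C$ independent of $w$. If $Cb<1$, this forces $x=\ts$. Hence $-g+bw\in N_\Theta(\ts)$ for every unit normal $w$, which is \eqref{eq:sharp}.

Let $S_T:=\sum_{t=1}^T(\nabla\ell_t(\ts)-g)$. Orthogonality of martingale differences gives $\E\|S_T\|^2\le G^2T$. By strong convexity and \eqref{eq:sharp}, whenever $\ts+h\in\Theta$,
\begin{align*}
\sum_{t=1}^T\{\ell_t(\ts+h)-\ell_t(\ts)\}
&\ge Tb\|h^\perp\|+S_T\cdot h+\frac{\lambda T}2\|h\|^2\\
&\ge Tb\|h^\perp\|+\frac{\lambda T}4\|h\|^2-\frac{\|S_T\|^2}{\lambda T}.
\end{align*}
Integrate separately over the $k$ normal and $d-k$ tangential coordinates. If the prior density is bounded, the integral in \eqref{eq:telescope} is at most a constant times
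\[
T^{-k-(d-k)/2}\exp\{\eta\|S_T\|^2/(\lambda T)\}.
\]
Taking logarithms and expectations proves the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase}}

\begin{proof}
\emph{Step 1: concentration.} For an admissible pair, $W$ is $\eta\lambda t$-strongly convex. Put $\theta^\circ:=\ts-\eta t\varsigma g$. Since $-g\in N_\Theta(\ts)$, we have $n(\theta^\circ)=-\eta t\varsigma g$. Hence $\nabla W(\theta^\circ)=\eta t\{u(\theta^\circ)-g\}$. Apply \eqref{eq:ibp} to $F=\theta-\theta^\circ$, as in \citet[Appendix~B]{ohn2026}. With $s^2:=\av{\|\theta-\theta^\circ\|^2}$, this gives
\[
d\ge\eta\lambda ts^2-\eta t\|u(\theta^\circ)-g\|\,s .
\]
Thus $s\lesssim\|u(\ts)-g\|+c/t+t^{-1/2}$. Martingale orthogonality gives $\E\|u(\ts)-g\|^2\lesssim1/t$, so
\begin{equation}\label{eq:sigma}
\E\sigma_t(c)^2\lesssim\frac1t+\frac{c^2}{t^2}.
\end{equation}

\emph{Step 2: the terms $D_t$.} Write $\sigma=\sigma_t(c_t)$ and $\xi_t:=\nabla\ell_t(\ts)-g$. Smoothness gives
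\[
\av{\|\nabla\ell_t-\nabla\bar\ell_t-\xi_t\|^2}_t^{1/2}\lesssim\sigma+1/t .
\]
Lemma~\ref{lem:moments} gives $\av{\|n\|^2}_t^{1/2}\lesssim\rho_t$, and \eqref{eq:v} gives $\av n_t=-\eta t\varsigma_tg+O(\rho_t\sigma)$. Therefore
\[
D_t=-\eta^2t\varsigma_t\,\xi_t\cdot g+O\big(\rho_t(\sigma+1/t)\big).
\]
Since $\E\xi_t=0$, \eqref{eq:sigma} yields $|\E D_t|\lesssim\rho_tt^{-1/2}+\rho_t^2$. Proposition~\ref{prop:master} becomes
\begin{equation}\label{eq:expected}
\eta\E\Delta_T=-\sum\frac{\E\kappa_t}t+\frac12\E B_T+O(J_T),
\qquad J_T:=1+\sum(\rho_tt^{-1/2}+\rho_t^2).
\end{equation}
Here $J_T\asymp1$ for $\gamma>3/2$, $J_T\asymp\log T$ for $\gamma=3/2$, and $J_T\asymp T^{3-2\gamma}$ for $\gamma<3/2$.

\emph{Step 3: the range $\gamma\ge2$.} For $\gamma>2$, the deterministic bound \eqref{eq:small} gives $\E\Delta_T=O(1)$. For $\gamma=2$, we have $|B_T|\lesssim1$. In both cases, \eqref{eq:expected} and Proposition~\ref{prop:exact} give the result.

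\emph{Step 4: the range $1<\gamma<2$.} Put $\beta:=2-\gamma\in(0,1)$, so that $c_t\propto t^\beta$. By \eqref{eq:energy} and \eqref{eq:sigma}, every admissible pair $(t,c')$ with $c'\ge1$ satisfies
\[
\E\cE_t(c')=\eta^2\|g\|^2c'+\E\kappa_t(c')+O\Big(\frac{c'}{\sqrt t}+\frac{c'^2}t\Big).
\]
We may take $t_0$ so large that $c_t\ge1$ for $t\ge t_0$. Since $\log(c_t/c_{t-1})=\beta/t+O(t^{-2})$ and $\sum\beta c_t/t=c_T+O(1)$,
\[
\sum\E\cE_t\,\log\frac{c_t}{c_{t-1}}=\eta^2\|g\|^2c_T+\beta\sum\frac{\E\kappa_t}t+O(J_T).
\]
In the integral defining $B_T$, the range $(0,1)$ contributes $O(1)$ by Lemma~\ref{lem:moments}. Therefore
\[
\int_0^{c_T}\E\cE_T(c')\frac{\d c'}{c'}=\eta^2\|g\|^2c_T+\int_1^{c_T}\E\kappa_T(c')\frac{\d c'}{c'}+O(J_T).
\]
The polynomial terms $\eta^2\|g\|^2c_T$ cancel in $\E B_T$.

By \eqref{eq:identify} and \eqref{eq:sigma}, $\E\kappa_t\to k$ and $\E\kappa_T(T^s)\to k$ for each $s\in(0,\beta)$. The substitution $c'=T^s$ and dominated convergence show that
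\[
\int_1^{c_T}\E\kappa_T(c')\frac{\d c'}{c'}=(\beta k+o(1))\log T .
\]
The sum $\beta\sum\E\kappa_t/t$ has the same asymptotics. Thus $\E B_T=o(\log T)+O(J_T)$, and \eqref{eq:expected} gives
\[
\eta\E\Delta_T=-k\log T+o(\log T)+O(J_T).
\]
Together with Proposition~\ref{prop:exact}, this proves the last three cases.

Finally, the loss in Lemma~\ref{lem:example} with $j=2$ is a quadratic whose Hessian has eigenvalues $1$ and $3$. It satisfies Assumption~\ref{ass:strong}, and $\nu=3-2\gamma$. This proves that the last order is attained.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:myula}}

\begin{proof}
We use Theorem~1 of \citet{dalalyan2019}. Suppose that $\mu\propto\e^{-W}$, where $W$ is $m$-strongly convex on $\R^d$ with $K$-Lipschitz gradient. For a step size $\tau\le2/(m+K)$, the law $\nu_N$ of the $N$th unadjusted Langevin iterate satisfies
\[
W_2(\nu_N,\mu)\le(1-m\tau)^NW_2(\nu_0,\mu)+1.65\,(K/m)\sqrt{\tau d}.
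\]
For $\mu_t$ we may take $m=\eta\lambda t$ and $K=At+\varsigma_t^{-1}\lesssim t^2$. Lemma~\ref{lem:moments} gives $W_2(\delta_{\theta_0},\mu_t)\lesssim1$. Let $\tau_t$ be a small multiple of $t^{-6}$ and $N_t$ a sufficiently large multiple of $t^5\log(\e t)$. Both terms are then $O(t^{-2})$. Since $p$ is $1$-Lipschitz, $W_2(\widehat Q_t,Q_t)\lesssim t^{-2}$.

For laws $Q,Q'$ on $\Theta$, the bound $\|\nabla\ell_t\|\le G$ gives
\[
|\sm_t(Q)-\sm_t(Q')|\le G\e^{\eta G\diam(\Theta)}W_2(Q,Q').
\]
Summing over $t$ completes the proof.
\end{proof}

\end{document}
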